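# On the Optimal Use of Late Binding with the Power-of-d-Choices in Heavy Traffic

Claude

*Autonomous unpublished manuscript*

## Abstract

Under late binding, a job leaves reservations at $d$ random servers and runs on the first one that calls for it. Serving the reservations in arrival order gives the LL(d) policy. We determine how far this policy can be improved when first the number of servers tends to infinity and then the load $\lambda$ tends to one.

We assume Poisson arrivals, job sizes with finite variance, non-preemptive service and instantaneous messages. Policies may be centralized, but they do not know the size of a job before it starts. We prove that if a job may hold $k\le d$ reservations, the optimal mean waiting time is asymptotic to $\frac{1}{k\alpha}\log\frac1{1-\lambda}$, with $\alpha$ given by the Laplace transform of the job size. The lower bound holds, up to an additive constant, at every load and for every number of servers.

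In this limit, optimal late binding therefore beats optimal assignment on arrival by exactly a factor $d$, and LL(d) is suboptimal for every such job size distribution. For exponential job sizes the optimal constant is $1/(d\log d)$, against $1/(d-1)$ for LL(d).

## 1 Introduction

Dispatchers in large clusters often probe only $d$ random servers per job. The SQ(d) policy [10, 14] immediately sends the job to the shortest of these queues. Late binding [11] postpones the decision: the job leaves a reservation at each probed server and goes to the first server that asks for it. If reservations are served first-come-first-served (FCFS), the job ends up at the probed server with the least work. This is the LL(d) policy [2], also known as replication with cancellation-on-start.

Hellemans and Van Houdt [5] computed the large-scale limit of LL(d) and used it to measure what late binding gains over SQ(d). Write $L=\log\frac1{1-\lambda}$. For exponential job sizes and $\lambda\to1$, the limiting mean waiting time grows as $L/\log d$ under SQ(d) [10] and as $L/(d-1)$ under LL(d). The resulting gain of $(d-1)/\log d$ is stated in [5], and a complete proof is given in [6].

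FCFS is only one way to handle reservations, so this need not be all that late binding can offer. Sanders [12] proposed several deferred scheduling rules for disk arrays with randomly replicated blocks and compared them near capacity by simulation. Optimal scheduling rules are known for replication with cancellation-on-completion when replicas are exponential and the sets of eligible servers are nested [1, 3]. Random $d$-sets are not nested. To our knowledge the optimal heavy-traffic constant for late binding has not been determined, even for exponential job sizes.

This paper makes the following contributions. All concern non-preemptive policies that do not know the sizes of waiting jobs, and job sizes with finite variance. The constants $\alpha$ and $\theta$ are defined in (1).

1. We prove that any policy with at most $k$ reservations per job has mean waiting time at least $L/(k\alpha)-O(1)$, uniformly in the load and the number of servers.
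2. We construct centralized policies that approach the constant $1/(k\alpha)$ as the number of servers tends to infinity and then $\lambda\to1$. Only an arbitrarily small fraction of their jobs holds more than one reservation.
3. We deduce that in this limit late binding is worth exactly a factor $d$, and that LL(d) is at least a factor $d\alpha/\theta>1$ from optimal. The latter factor equals $d\log d/(d-1)$ for exponential sizes and $d$ for deterministic sizes.

No proof assumes that the queues become asymptotically independent. The exponential test functions follow the tradition of Kingman [8]. Holding jobs back in order to match them to servers later is also used by Tsitsiklis and Xu [13], in systems whose flexibility grows with their size. Our rule for ordinary jobs is a variant of the quantile process of Los and Sauerwald [9].

Section 2 describes the model and Section 3 proves the lower bound. The policy is defined in Section 4 and analyzed in Section 5. Section 6 compares the optimum with LL(d) and SQ(d), and Section 7 concludes.

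## 2 Model description

There are $N$ servers of unit speed, initially empty. Jobs arrive as a Poisson process of rate $\lambda N$, where $\lambda=1-\varepsilon\in(0,1)$. Their sizes are i.i.d. copies of a random variable $G>0$ with $E[G]=1$ and $E[G^2]<\infty$. Each job samples $d\ge2$ servers uniformly with replacement.

For $1\le k\le d$, the class $\Pi_k$ consists of the policies that obey the following rules.

- An arriving job receives one reservation at each of at least one and at most $k$ of its sampled servers. Reservations can later be cancelled, as long as one remains, but cannot be added.
- A free server may start any job that holds a reservation there. All reservations of that job then disappear, and the job runs to completion.
- Decisions may be randomized and may use the whole past of the system. They may not use future arrivals or the sizes of jobs that have not started. Idling is allowed.

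Thus SQ(d) belongs to $\Pi_1$ and LL(d) to $\Pi_d$, both with FCFS service.

Let $Z(t)$ be the number of jobs that have arrived but not started by time $t$. Following Little's law, we define the mean waiting time of a policy $\pi$, and its optimum, by
$$W_N^\pi=\limsup_{t\to\infty}\frac1{\lambda Nt}\int_0^tE[Z(s)]\,ds,\qquad W^*_{N,k}=\inf_{\pi\in\Pi_k}W_N^\pi .$$

Let $\hat G(s)=E[e^{-sG}]$. The function $d(1-\hat G(s))-s$ is strictly concave, vanishes at $0$ with slope $d-1$, and tends to $-\infty$. It therefore has a unique positive zero $\theta$ and is positive on $(0,\theta)$. We set
$$z=\hat G(\theta)=1-\theta/d,\qquad \alpha=-\log z. \tag{1}$$

## 3 A lower bound for all policies

A stable server is idle a fraction $\varepsilon$ of the time, while new reservations reach it at rate at most $d$. We show that this forces it to hold about $L/\alpha$ reservations on average.

**Theorem 1.** *Let*
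$$c_0=\frac1{\sqrt z}+\frac{1+\sqrt z}{1-\sqrt z},\qquad C_0=2\log c_0+\frac{\theta E[G^2]}2 .$$
*For every $N$, every $\lambda\in(0,1)$ and every $\pi\in\Pi_k$,*
$$W_N^\pi\ge\frac{L-C_0}{k\alpha}.$$
*The LL(d) policy moreover satisfies $W_N^{LL}\ge (L-C_0)/\theta$.*

*Proof.* Assume $W_N^\pi<\infty$. Let $D_i$ be the number of reservations at server $i$. Let $R_i$ be the remaining size of its job in service, with $R_i=0$ if it is idle. Write $\langle\cdot\rangle_t$ for the expectation averaged over the servers and over $[0,t]$.

A job of size $x$ contributes at most $x^2/2$ to $\int\sum_iR_i$. Hence
$$\limsup_{t\to\infty}\langle D\rangle_t\le kW_N^\pi,\qquad \langle R\rangle_t\le E[G^2]/2. \tag{2}$$
The expected work in the system is $E[Z]+\sum_iE[R_i]$. Its time average is bounded, so it is bounded along some sequence $t_n\to\infty$. Along this sequence, $\langle \mathbf 1_{\text{idle}}\rangle_{t_n}\to\varepsilon$.

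Define $f(x)=((\sqrt x-\sqrt\varepsilon)^+)^2$ on $[0,1]$. This function is convex and continuously differentiable, with $0\le f\le 1$ and $0\le f'\le1$. By convexity,
$$g(x)=f(zx)-f(x)+(1-z)xf'(x)$$
is nonnegative. For $x\ge\varepsilon/z$, substitution gives $g(x)=(1-\sqrt z)^2\sqrt{\varepsilon x}$. So for all $x\in[0,1]$,
$$g(x)\ge(1-\sqrt z)^2\big(\sqrt{\varepsilon x}-\varepsilon/\sqrt z\big). \tag{3}$$

The process $X_i=z^{D_i}e^{-\theta R_i}$ changes in four ways.

1. While the server is busy, $X_i$ grows at rate $\theta X_i$.
2. A new reservation multiplies $X_i$ by $z$. This occurs at rate at most $d$.
3. Starting a job at server $i$ multiplies $X_i$ by $z^{-1}e^{-\theta G}$, with $G$ independent of the past. This factor has mean one, so $f(X_i)$ does not decrease in conditional mean.
4. Any other removal of a reservation increases $X_i$.

As $\theta=d(1-z)$, the first two items give $f(X_i)$ a drift of at least
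$$\theta X_if'(X_i)\mathbf 1_{\text{busy}}+d\big(f(zX_i)-f(X_i)\big)\ \ge\ d\,g(X_i)-\theta\mathbf 1_{\text{idle}}.$$
Since $0\le f\le1$, it follows that $d\langle g(X)\rangle_t\le\theta\langle\mathbf 1_{\text{idle}}\rangle_t+1/t$. With (3) this gives $\limsup_n\langle\sqrt{X/\varepsilon}\rangle_{t_n}\le c_0$. By Jensen's inequality,
$$\liminf_n\,\langle-\log X\rangle_{t_n}\ge L-2\log c_0. \tag{4}$$
The first claim follows from (2), (4) and $-\log X_i=\alpha D_i+\theta R_i$.

For LL(d), take $X_i=e^{-\theta V_i}$ instead, where $V_i$ is the workload of server $i$ when jobs are assigned on arrival to the least loaded sample. Assignments to $i$ occur at rate at most $d$, and $E[f(xe^{-\theta G})]\ge f(zx)$. The same drift bound therefore holds, and so does (4). Finally, $\limsup_t\langle V\rangle_t\le W_N^{LL}+E[G^2]/2$. ∎

## 4 The reserve policy

The following intuition guides the construction. A server that holds $K$ reservations and wins all its new ones runs out of work with probability about $z^K$. If the number it holds is instead Poisson with mean $K$, this probability rises to $e^{-(1-z)K}$. We therefore keep a reserve of waiting jobs in which almost every server holds almost exactly $K\approx L/\alpha$ reservations. Each reserve job protects $k$ servers, so the reserve costs $K/k$ jobs per server. It is used rarely, so that these $k$ servers seldom compete for the job.

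### 4.1 Parameters

Fix $\delta\in(0,1/7)$ and put $a=(1-\delta)\alpha$. Choose $\nu\in(0,\theta)$ with $y=\hat G(\nu)<e^{-a}$, and note that $\nu<d(1-y)$. Then choose, in this order:

- $\zeta>0$ with $e^a(\zeta+y)\le\zeta+1$;
- $\beta\in(0,1/4)$ with $\nu\le d(1-2\beta)^d(1-y)$;
- $p\in(0,\delta\beta)$ with $2(3p)^\delta\le e^{-\alpha}$;
- $\tau=2/(\beta p^k)$ and $\omega=ap\delta^2/(2k)$;
- an integer $q\ge1$ such that $\kappa=\nu y^q/\zeta$ is at most $\omega/(4\tau)$.

None of these depends on $\varepsilon$ or $N$. They satisfy $\tau\ge8/\beta$, $\omega\le\alpha\delta$ and $\omega<ap$. Finally, let
$$K=\left\lceil\frac{L}{(1-6\delta)\alpha}\right\rceil .$$
Throughout Sections 4 and 5, $\varepsilon\le\beta/8$ is taken sufficiently small, so that $K$ is large. Then $N\ge1/\beta$ is taken sufficiently large given $\varepsilon$.

### 4.2 Rules

A *dummy job* is an idle period whose length is distributed as $G$. Each server first idles for an independent time with density $P(G>x)$. From then on it runs real or dummy jobs back to back. We call their starting times the *turns* of the server.

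Sizes are never inspected before service, so we may attach them to turns rather than to jobs. The turns then form independent stationary renewal processes $S_1,\dots,S_N$ of rate one. These are independent of the arrivals and of the other random choices. Almost surely no two turns coincide.

A job *bound* to server $i$ waits in that server's own queue and has no other reservation. Let $Q_i$ be the length of this queue, including dummies and excluding the job in service. Every queue starts with $q$ dummies.

Rank the servers by increasing $Q_i$, breaking ties by index. A server is *short* if $Q_i<q$. It is *favored* if it is short or has rank at most $\lceil\beta N\rceil$. Period $n$ is the interval $[n\tau,(n+1)\tau)$. Each arrival is independently declared a *candidate* with probability $\beta/\lambda$, and is *regular* otherwise.

1. **Regular jobs.** A regular job is bound to its first favored sample, or to its first sample if none is favored.
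2. **Candidates.** A candidate in period $n$ joins *layer* $n$ if its first $k$ samples are distinct and none of them is yet covered by that layer. It then *covers* these $k$ servers and holds a reservation at each. Otherwise it is bound to its first sample.
3. **Expiry.** Layer $n$ is *active* in periods $n+1,\dots,n+K$. Afterwards each of its remaining jobs is bound to its first sample.
4. **Turns with $Q_i\ge1$.** The server starts the oldest job in its queue. If more than $2\beta N$ servers would be short as a result, a dummy is immediately added to this queue. We call this *padding*.
5. **Turns with $Q_i=0$.** We call such a turn a *demand*. If the server has at least $\delta K$ reservations in active layers, it starts one of those jobs, chosen uniformly. Otherwise it starts a dummy, and the demand is a *failure*.

This policy belongs to $\Pi_k$. By rule 4, at most $2\beta N$ servers are favored at any time. The jobs that join a layer, and the servers they cover, depend only on the candidates of that period.

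## 5 Waiting time under the reserve policy

We first show that failures occur at a rate much smaller than $\varepsilon$. We then show that the queues $Q_i$ hold few jobs compared with the layers.

### 5.1 Demands and failures

Let $\mathcal F_t$ be the history up to time $t$, including the time $R_j$ until the next turn of each server $j$.

**Lemma 2.** *Let $M_j$ count the demands of server $j$ in $K+1$ consecutive periods starting at time $t_0$. Let $\mathcal G$ be generated by $\mathcal F_{t_0}$ and by the arrival times and samples of all candidates, past and future. For every $\mathcal G$-measurable set $I$ of servers,*
$$E\Big[\exp\Big(a\sum_{j\in I}M_j\Big)\,\Big|\,\mathcal G\Big]\le e^{\omega K|I|}.$$

*Proof.* Condition on $\mathcal G$. Put $x_j=y^{Q_j}e^{-\nu R_j}$ and let $M_j(t)$ count the demands since $t_0$. We claim that
$$\Lambda(t)=\prod_{j\in I}(\zeta+x_j(t))\,e^{aM_j(t)-\kappa(t-t_0)}$$
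is a supermartingale.

A turn with $Q_j\ge1$ multiplies $x_j$ by $y^{-1}e^{-\nu G}$, which has mean one. A demand replaces a factor $\zeta+1$ by $e^a(\zeta+e^{-\nu G})$, whose mean is $e^a(\zeta+y)\le\zeta+1$. Padding, expiry and rejected candidates can only decrease $\Lambda$.

Let $\mu_j$ be the current rate at which regular jobs are bound to $j$. The remaining drift of $\Lambda$ is
$$\Lambda\sum_{j\in I}\frac{(\nu-\mu_j(1-y))x_j-\kappa(\zeta+x_j)}{\zeta+x_j}.$$
If $j$ is short, it is favored, and
$$\mu_j\ge(\lambda-\beta)\sum_{l=0}^{d-1}(1-2\beta)^l\ge d(1-2\beta)^d\ge\frac{\nu}{1-y}.$$
If $j$ is not short, then $\nu x_j\le\nu y^q=\kappa\zeta$. Every summand is thus nonpositive, which proves the claim.

Since $0\le x_j\le1$, the expectation in the lemma is at most $\big((1+1/\zeta)e^{\kappa(K+1)\tau}\big)^{|I|}$. We have $\kappa(K+1)\tau\le\omega K/2$, and $1+1/\zeta\le e^{\omega K/2}$ for large $K$. ∎

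**Lemma 3.** *The probability that a completed layer leaves more than $pN$ servers uncovered tends to zero as $N\to\infty$. For large $N$, a given server is left uncovered with probability at most $2p$.*

*Proof.* While more than $pN$ servers are uncovered, candidates join the layer at rate at least $\beta N(p^k-k^2/N)$. At most $N$ candidates can join. The first probability is therefore at most the probability that a Poisson variable of mean $\tau\beta N(p^k-k^2/N)=2N-O(1)$ does not exceed $N$. This tends to zero. The second claim follows by symmetry between the servers. ∎

**Lemma 4.** *Let $\xi_n$ be the number of failures of a given server $i$ in period $n$. For $n\ge K$,*
$$E[\xi_n^2\mid\mathcal F_{(n-K)\tau}]\le v:=6K^2e^{-\alpha\delta K}\varepsilon .$$

*Proof.* Condition on $\mathcal F_{(n-K)\tau}$ and use the notation of Lemma 2 for periods $n-K,\dots,n$. The layers active in period $n$ are $n-K,\dots,n-1$. Their coverings are independent, and the law of each is invariant under permutations of the servers.

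Call a job of these layers *useful* if it covers $i$. Let $I$ be the set of other servers covered by useful jobs. This set is $\mathcal G$-measurable and $|I|\le kK$. Consider five events.

$E_1$: *at least $\delta K$ of these layers do not cover $i$.* By Lemma 3,
$$P(E_1)\le2^K(2p)^{\delta K}\le e^{-\alpha K}.$$

$E_2$: *some server of $I$ is covered by two useful jobs.* By symmetry, $P(E_2)\le K^2k^2/(N-1)$, which is at most $e^{-\alpha K}$ for large $N$.

$E_3$: $\sum_{j\in I}M_j>p\delta^2K^2$. By Lemma 2, for large $K$,
$$P(E_3)\le e^{\omega kK^2-ap\delta^2K^2}=e^{-ap\delta^2K^2/2}\le e^{-\alpha K}.$$

$E_4$: *neither $E_2$ nor $E_3$ occurs, and servers of $I$ start at least $\delta K$ useful jobs by the end of period $n$.* Outside $E_2$, each demand of a server in $I$ takes a useful job with probability at most $1/(\delta K)$, given $\mathcal G$ and the past. A union bound over subsets of the first $\lfloor p\delta^2K^2\rfloor$ such demands gives
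$$P(E_4)\le\binom{\lfloor p\delta^2K^2\rfloor}{\lceil\delta K\rceil}(\delta K)^{-\lceil\delta K\rceil}\le(ep)^{\delta K}\le e^{-\alpha K}.$$

$E_5$: $M_i>(1-3\delta)K$. By Lemma 2,
$$P(E_5)\le e^{\omega K-a(1-3\delta)K}\le e^{-\alpha(1-5\delta)K}.$$

If none of these events occurs, server $i$ holds more than $K-2\delta K-(1-3\delta)K=\delta K$ active reservations throughout period $n$. In that case $\xi_n=0$.

In all cases $\xi_n\le M_i$. The function $x^2e^{-ax}$ decreases for $x\ge2/a$, so Lemma 2 gives $E[M_i^2;M_i>K]\le K^2e^{(\omega-a)K}$. Hence
$$E[\xi_n^2]\le5K^2e^{-\alpha(1-5\delta)K}+K^2e^{(\omega-a)K}\le6K^2e^{-\alpha(1-5\delta)K}.$$
This is at most $v$, because $e^{-\alpha(1-6\delta)K}\le\varepsilon$. ∎

### 5.2 The queues of bound jobs

We generate the second sample of each regular job from an independent uniform mark $U\in(0,1)$, as the server of current rank $\lceil UN\rceil$. This does not change the law of the system.

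Let $B_i$ count the arrivals whose first sample is $i$. Let $A_i$ count those among them that are candidates, or are regular with $U>\beta$. A mark $U\le\beta$ makes the second sample favored. So every job that is bound on arrival to an unfavored server $i$ is counted by $A_i$.

The triples $(A_i,B_i,S_i)$ are i.i.d., and their law does not depend on $N$. We extend them stationarily to negative times. The process $A_i$ is Poisson, with rate at most $\beta+(1-\beta)^2\le1-\beta/2$.

A random walk with i.i.d. steps of negative mean and finite variance has an integrable maximum [7]. Consequently, a stationary renewal process $P$ of rate $c$ whose gaps have finite variance satisfies
$$E\Big[\sup_{r\ge0}\big(|P(-r,0]-cr|-\gamma r\big)\Big]<\infty\quad\text{for all }\gamma>0. \tag{5}$$
Define the stationary process
$$Y_i(t)=\sup_{r\le t}\Big\{A_i(r,t]-S_i(r,t]+\tfrac\beta4(t-r)\Big\}.$$
Raising the rate of $A_i$ to $1-\beta/2$ and applying (5) shows that $E[Y_i(t)]\le C_1$, where $C_1$ depends only on $\beta$ and $G$.

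Let $m(t)$ be the maximum of $q$ and the queue length at rank $\lceil\beta N\rceil$. Every favored server has $Q_i\le m$. Put
$$m^*(t)=\sup_{0\le u\le t}\{m(u)-\varepsilon(t-u)\}.$$
Let $NH(t)$ be the number of jobs waiting in layers, and let $h(t)=(K+1)/k-H(t)$, which is nonnegative. Let $\Phi_i$ count the failures of server $i$. A bar denotes an average over the servers.

**Lemma 5.** *Let $\eta=\beta\varepsilon/3$. For all $i$ and all $t\ge0$,*
$$Q_i(t)\le m^*(t)+2+Y_i(t), \tag{6}$$
$$\beta m^*(t)\le2q+2+\Gamma_1(t)+\Gamma_2(t)+\Gamma_3(t), \tag{7}$$
*where*
$$\begin{aligned}
\Gamma_1(t)&=\sup_{s\le u\le t}\big\{\bar Y(s)+\bar B(s,u]-\bar S(s,u]+\varepsilon(u-s)-\eta(t-s)\big\},\\
\Gamma_2(t)&=\sup_{0\le u\le t}\{h(u)-\eta(t-u)\},\\
\Gamma_3(t)&=\sup_{0\le s\le t}\{\bar\Phi(s,t]-\eta(t-s)\}.
\end{aligned}$$

*Proof.* Let $r$ be the last time in $(0,t]$ at which server $i$ was padded, made a demand, or had an arriving job bound to it while favored. Put $r=0$ if there is no such time. In each case,
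$$Q_i(r)\le m^*(t)+\varepsilon(t-r)+1.$$
During $(r,t]$, every turn lowers $Q_i$ by one. Arrivals add at most $A_i(r,t]$ jobs, and expiring layers add at most $1+(t-r)/\tau$. As $\varepsilon+1/\tau\le\beta/4$, this proves (6).

Now fix $u\in[0,t]$. Let $s$ be the last time in $(0,u]$ at which any server was padded, or $s=0$ if there is none. At time $s$ at least $2\beta N$ queues have length at most $q$. Applying (6) to the other queues gives
$$\bar Q(s)\le q+2+(1-2\beta)m^*(s)+\bar Y(s).$$

There is no padding in $(s,u]$. In this interval the total content of the queues and layers rises by one at each arrival, and falls by one at each turn that is not a failure. Therefore
$$\bar Q(u)\le\bar Q(s)+h(u)+\bar B(s,u]-\bar S(s,u]+\bar\Phi(s,u].$$

At least $(1-\beta)N$ servers have rank $\lceil\beta N\rceil$ or higher, so $(1-\beta)m(u)\le q+\bar Q(u)$. We also have $m^*(s)\le m^*(t)+\varepsilon(t-s)$ and
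$$(1-2\beta)\varepsilon(t-s)-(1-\beta)\varepsilon(t-u)\le\varepsilon(u-s)-3\eta(t-s).$$
Combining these inequalities yields
$$(1-\beta)\big(m(u)-\varepsilon(t-u)\big)\le(1-2\beta)m^*(t)+2q+2+\sum_{l=1}^3\Gamma_l(t).$$
Take the supremum over $u$. Since $m^*(t)$ is finite, (7) follows. ∎

**Lemma 6.** *For all sufficiently small $\varepsilon$, the quantities*
$$\gamma_l=\limsup_{N\to\infty}\,\limsup_{t\to\infty}\frac1t\int_0^tE[\Gamma_l(s)]\,ds$$
*satisfy $\gamma_1\le C_1+3$, $\gamma_2\le1+2pK$ and $\gamma_3\le1$.*

*Proof.* **The bound on $\gamma_1$.** By stationarity it suffices to consider $\Gamma_1(0)$. For $s\le u\le0$ put
$$\psi_i(s,u)=Y_i(s)+B_i(s,u]-S_i(s,u]+\varepsilon(u-s).$$
By (5), the variable
$$\Delta_i=\sup_{r\le0}\Big\{\sum_{P\in\{A_i,B_i,S_i\}}\big|P(r,0]-E\,P(r,0]\big|-\frac\eta8|r|\Big\}$$
is integrable. For $r\le s$,
$$A_i(r,s]-S_i(r,s]+\tfrac\beta4(s-r)\le2\Delta_i+\tfrac\eta8(|r|+|s|)-\tfrac\beta4(s-r)\le2\Delta_i+\tfrac\eta4|s|.$$
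The centered quantity $B_i(s,u]-S_i(s,u]+\varepsilon(u-s)$ is also at most $2\Delta_i+\eta|s|/4$. Hence $\psi_i(s,u)\le4\Delta_i+\eta|s|/2$.

It follows that the pairs with $s<-n$ contribute at most $N^{-1}\sum_i(4\Delta_i-\eta n/2)^+$ to $\Gamma_1(0)$. The mean of this bound tends to zero as $n\to\infty$, uniformly in $N$.

For the remaining pairs, let $s\in[j,j+1]$ and $u\in[l,l+1]$, with integers $-n\le j\le l<0$. Then
$$\psi_i(s,u)\le Y_i(j+1)+S_i(j,j+1]+B_i(j,l+1]-S_i(j+1,l]+\varepsilon(l+1-j),$$
where $S_i(j+1,l]=0$ if $l=j$. The right side has mean at most $C_1+3$. Apply the $L^1$ law of large numbers in $i$ to each of the finitely many pairs $(j,l)$, and then let $n\to\infty$. This gives $\gamma_1\le C_1+3$.

**The bound on $\gamma_2$.** Consider a period $n\ge K$. Suppose that each active layer covers at least $(1-p)N$ servers, and that there are at most $pKN$ demands in periods $n-K,\dots,n$. Then $H\ge(1-p)K/k-pK$ throughout period $n$, so $h\le1+2pK$.

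By Lemma 3 the first condition fails with probability $o(1)$ as $N\to\infty$. By Lemma 2 the second fails with probability at most $e^{(\omega-ap)KN}$. Both bounds are uniform in $n$.

Since $0\le h\le K+1$, only times $u\ge t-(K+1)/\eta$ matter in $\Gamma_2(t)$. They meet a number of periods that is bounded independently of $N$ and $t$. A union bound gives $\gamma_2\le1+2pK$.

**The bound on $\gamma_3$.** Fix a server $i$, with failure counts $\xi_n$ as in Lemma 4. Put $b=\eta\tau=\beta\tau\varepsilon/3$ and define
$$w_n=(w_{n-K-1}+\xi_n-b)^+,\qquad w_n=0\ \text{ for }n<0.$$
If $s\le t$ lie in periods $n'$ and $n$, then splitting the indices by residue modulo $K+1$ gives
$$\Phi_i(s,t]-\eta(t-s)\le2b+\sum_{l=n'}^n(\xi_l-b)\le2b+\sum_{j=0}^Kw_{n-j}.$$

For small $\varepsilon$ we have $v\le b/2$. Moreover $\xi_n\le\xi_n^2$, and $w_{n-K-1}$ is $\mathcal F_{(n-K)\tau}$-measurable. So Lemma 4 yields, for $n\ge K$,
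$$E[w_n^2]\le E[w_{n-K-1}^2]-b\,E[w_{n-K-1}]+v+b^2 .$$
These moments are finite because renewal counts have moments of all orders. Summing over $n$ shows that the long-run average of $E[w_n]$ is at most $v/b+b$. Averaging over $i$, we get
$$\gamma_3\le2b+(K+1)(v/b+b).$$
This tends to zero with $\varepsilon$, since $v/b=O(K^2e^{-\alpha\delta K})$ and $Kb=O(\varepsilon L)$. ∎

### 5.3 The optimal constant

**Theorem 7.** *In the model of Section 2, for every $1\le k\le d$,*
$$\lim_{\lambda\to1}\ \liminf_{N\to\infty}\frac{W^*_{N,k}}{L}=\lim_{\lambda\to1}\ \limsup_{N\to\infty}\frac{W^*_{N,k}}{L}=\frac1{k\alpha}.$$

*Proof.* Theorem 1 gives the lower bound. Under the reserve policy $\pi$, inequality (6) gives
$$Z/N\le H+\bar Q\le(K+1)/k+m^*+2+\bar Y.$$
By (7), Lemma 6 and $p<\delta\beta$,
$$\limsup_{N\to\infty}\lambda W_N^\pi\le\frac{K+1}k+2+C_1+\frac{2q+C_1+7+2pK}\beta\le\Big(\frac1k+2\delta\Big)K+C_2,$$
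where $C_2$ does not depend on $\varepsilon$. Therefore
$$\limsup_{\lambda\to1}\ \limsup_{N\to\infty}\frac{W^*_{N,k}}L\le\frac{1/k+2\delta}{(1-6\delta)\alpha}.$$
Let $\delta\to0$. ∎

*Remark.* At most $N/k$ jobs join a layer per period. The long-run fraction of jobs that ever hold several reservations is thus at most $1/(k\tau\lambda)\le\delta$.

## 6 LL(d) and SQ(d) versus the optimum

**Theorem 8.** *In the model of Section 2, let $N\to\infty$ and then $\lambda\to1$, taking either the lower or the upper limit in $N$. Then*
$$\lim\frac{W^*_{N,1}}{W^*_{N,d}}=d,\qquad \liminf\frac{W^{SQ}_N}{W^*_{N,d}}\ge d,\qquad\liminf\frac{W^{LL}_N}{W^*_{N,d}}\ge\frac{d\alpha}\theta .$$
*Moreover $1<d\alpha/\theta\le d$, with equality on the right exactly when $G$ is deterministic.*

*Proof.* The three limits follow from Theorems 1 and 7 and the fact that SQ(d) belongs to $\Pi_1$. By (1), $\alpha=-\log z>1-z=\theta/d$. By Jensen's inequality $z=E[e^{-\theta G}]\ge e^{-\theta}$, so $\alpha\le\theta$. Equality holds exactly when $G$ is constant. ∎

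For exponential job sizes, $\theta=d-1$ and $\alpha=\log d$. The lower bounds of Theorem 1 for SQ(d) and LL(d) then agree with the known constants [6, 10]. The gain of late binding over SQ(d) can thus be raised from the value $(d-1)/\log d$ of [5] to $d$, and no further within $\Pi_d$. The table lists some coefficients of $L$.

| Job sizes | $d$ | Optimum in $\Pi_1$: $1/\alpha$ | Lower bound for LL(d): $1/\theta$ | Optimum in $\Pi_d$: $1/(d\alpha)$ |
|---|---|---|---|---|
| Exponential | 2 | 1.443 | 1.000 | 0.721 |
| Exponential | 3 | 0.910 | 0.500 | 0.303 |
| Deterministic | 2 | 0.628 | 0.628 | 0.314 |
| Deterministic | 3 | 0.354 | 0.354 | 0.118 |

*Remark.* Consider replication with cancellation-on-completion and independent exponential replicas of mean one [4]. Under FCFS its mean response time also has constant $1/(d-1)$ [6]. The optimal constant over schedules that do not know replica sizes, even preemptive ones, is again $1/(d\log d)$.

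The upper bound holds because a schedule may run one replica per job and imitate the reserve policy. For the lower bound, repeat the proof of Theorem 1 with $X_i=d^{-D_i}$, where $D_i$ counts all jobs present with a replica at $i$. The departure rate equals the number of busy servers, so the idle fraction is again $\varepsilon$. Completions at a busy server contribute the drift $f(dX_i)-f(X_i)\ge\theta X_if'(X_i)$. Hence (4) holds, and the mean response time is at least $(L-2\log c_0)/(d\log d)$.

## 7 Conclusions

We determined the optimal mean waiting time of non-preemptive late binding, to first order in the large-scale heavy-traffic limit, for unknown job sizes with finite variance. Allowing $k$ reservations per job divides the optimum by exactly $k$. The FCFS rule that defines LL(d) never attains the optimum for $k=d$.

The reserve policy is designed to identify this limit. It uses a global ranking of the servers, depends on $\lambda$ and $G$, idles on purpose and has large lower-order terms. We do not claim that it improves on LL(d) at moderate loads. It remains open whether a simple distributed rule attains the same constant, and whether the lower bound of Theorem 1 is sharp up to an additive constant.
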